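\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\err}{\mathcal E}
\newcommand{\pr}{\mathsf p}
\newcommand{\dS}{d_{\mathrm S}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\Dw}{\Delta_{\mathbf w}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arccosh}{arccosh}

\title{A Kesten--McKay law for the normalized Laplacian\\ of sparse irregular random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the spectrum of the normalized Laplacian of a sparse random graph is from
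that of a regular graph with the same average degree. For the Erd\H{o}s--R\'enyi graph
with $5\le d=np\le n^{1/5}$, the rescaled empirical spectral distribution differs from the
Kesten--McKay law of degree $d$ by $O(d^{-3})$ on smooth test functions, and by
$O(d^{-3}\log d)$ in the bounded Lipschitz metric, in expectation. For
$1\ll d\ll n^{1/5}$ we compute the term of order $d^{-3}$, which is nonzero; in this range
the semicircle law has an error of order $d^{-1}$. The upper bounds come from a
non-asymptotic estimate for the configuration model, valid for all positive degree
sequences with average at least $4$, in which irregularity enters only through the
arithmetic and harmonic means of the degrees. We obtain corresponding results for sparse
Chung--Lu graphs. The main step is a bound on the second moment of the characteristic
polynomial.
\end{abstract}

\section{Introduction}

For a graph with adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$, put
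\[
\M=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},\qquad \mathcal L=\mathbf I-\M,
\]
where $\mathbf D^{-1/2}$ is zero on isolated vertices. The matrix $\mathcal L$ is the
normalized Laplacian, and the eigenvalues of $\M$ are those of the simple random walk. One
divides by the degrees so that an irregular graph can be treated much like a regular one.
This paper measures how well that works for the eigenvalue distribution of a random graph.

\subsection*{The semicircle law and its corrections}
Consider $G(n,p)$ with $p$ bounded away from $1$, and let $d=np$. Jiang \cite{Jiang} proved
a semicircle law for $\M$ when $d\gg\log n$, and Chi \cite{Chi} studied the limit for
constant $d$. Chen, Chen and Zhu \cite{CCZ} obtained the semicircle law whenever
$d\to\infty$. They compare $\M$ with $\mathbf A/d$ in Frobenius norm, which bounds the
bounded Lipschitz distance between the two rescaled spectra by $O(d^{-1/2})$. For the
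adjacency matrix, Enriquez and M\'enard \cite{EM} expanded the moments of the limiting law
in powers of $1/d$. For $\mathcal L$, Akara-pipattana and Evnin \cite{AE} derived
corrections to the semicircle by the non-rigorous Fyodorov--Mirlin method.

\subsection*{Inhomogeneous degrees}
Building on Chung, Lu and Vu \cite{CLV}, the paper \cite{CCZ} also proves a semicircle law
for the Chung--Lu model when the smallest weight $w_{\min}$ and the average weight $\bar w$
satisfy $w_{\min}\gg\sqrt{\bar w}$ and $\bar w=o(n)$. Related limit theorems for prescribed,
growing degrees are in \cite{DLZ,WLH}, and Dogon and Maor \cite{DM} study $\M$ for
prescribed bounded degrees by means of strong convergence. The Chung--Lu theorem has a
notable feature: the weights may be very unequal, yet only their average appears in the
conclusion.

\subsection*{Comparison with a regular graph}
This suggests the following question. \emph{To what accuracy is the spectral distribution
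of $\mathcal L$ that of a regular graph with the same average degree, and what is the first
other feature of the degrees that it detects?}

The regular benchmark is the Kesten--McKay law \cite{Kesten,McKay}, which makes sense for
every real $d>2$. The degrees of $G(n,d/n)$ have relative variance about $1/d$, so one might
expect a discrepancy of order $1/d$. This is what happens for $\mathbf A/\sqrt d$, whose
limiting fourth moment is $2+1/d$, against $2-1/d$ in the regular case. We show that for
$\mathcal L$ the terms of order $d^{-1}$ and $d^{-2}$ both vanish. On smooth test functions,
and for $1\ll d\ll n^{1/5}$, the discrepancy has exact order $d^{-3}$.

For a general degree sequence with average $\bar d$, the relevant parameter is
\[
\Delta=\bar d\,\Bigl(\frac1n\sum_v\frac1{d_v}-\frac1{\bar d}\Bigr)^2 .
\]
To interpret it, pick a half-edge uniformly and let $D$ be the degree of its vertex. Then
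$\E[1/D]=1/\bar d$, exactly as in a regular graph, and $\Delta=\bar d^{\,3}\Var(1/D)^2$. The
variance is squared because the first effect of irregularity involves both ends of an edge.

We are not aware of an earlier result on this question, but two facts about averaged
determinants point towards the answer. For sparse degree sequences, the exponential growth
rate of the expected number of spanning trees depends only on the arithmetic and geometric
means of the degrees \cite{GIKM}. Also, certain expected characteristic polynomials do not
distinguish random permutations from random rotations \cite{MSS}.

To pass from averages to the actual eigenvalues, we bound $\E\det(x\mathbf I-\M)^2$ for $x$
inside the spectrum and then apply an inequality of Erd\H{o}s--Tur\'an type \cite{ET}. The
determinant is handled with anticommuting variables, a standard tool for characteristic
polynomials (see \cite{BH}, and \cite{Afanasiev} for sparse matrices). In our setting the
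resulting Gaussian integral can be bounded by taking absolute values, so no saddle point
analysis is needed and the bound is uniform in the degrees.

\subsection*{Notation}
The letter $C$ denotes absolute constants, and $a_n\ll b_n$ means $a_n/b_n\to0$. We write
$\hat\mu(\mathbf H)$ for the empirical spectral distribution of a symmetric matrix
$\mathbf H$, $F_\mu$ for the distribution function of $\mu$, and $\mu_{\mathrm{sc}}$ for the
semicircle law on $[-2,2]$. For $d>2$ let $\sigma_d=\sqrt{d-1}/d$, and define on $(-2,2)$
\[
\kappa_d(\mathrm dx)=\frac{(1-1/d)\sqrt{4-x^2}}{2\pi(1-\sigma_d^2x^2)}\dd x,
\qquad
\nu(\mathrm dx)=\frac{x^4-4x^2+2}{2\pi\sqrt{4-x^2}}\dd x .
\]
Thus $\kappa_d$ is the Kesten--McKay law, in the scaling that corresponds to $\M/\sigma_d$.
The signed measure $\nu$ has total mass zero. It also occurs in \cite{EM}, as the $1/d$
correction for the adjacency matrix.

We use three distances between probability measures. The Kolmogorov distance is
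$\dK(\mu,\kappa)=\|F_\mu-F_\kappa\|_\infty$. The distances $\dBL$ and $\dS$ are the suprema of
$|\int f\dd(\mu-\kappa)|$ over $\|f\|_\infty+\|f\|_{\mathrm{Lip}}\le1$ and over
$\|f\|_{C^2}:=\max_{j\le2}\|f^{(j)}\|_\infty\le1$, respectively. To treat them together, let
$\err(\mu,\kappa)$ be the least $\varepsilon\ge0$ such that
\begin{equation}\label{eq:err}
\dS(\mu,\kappa)\le\varepsilon,\qquad
\dBL(\mu,\kappa)\le\varepsilon\log(2+1/\varepsilon),\qquad
\dK(\mu,\kappa)\le\sqrt\varepsilon .
\end{equation}
The right-hand sides are increasing and concave in $\varepsilon$, and always $\err\le3$. If
\eqref{eq:err} holds up to absolute constant factors, then $\err\le C\varepsilon$.

\subsection*{Organization of the paper}
Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} shows how a one-sided
bound on a logarithmic potential controls $\err$. Section~\ref{sec:CM} treats the
configuration model, and Section~\ref{sec:CL} transfers its conclusions to the Chung--Lu and
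Erd\H{o}s--R\'enyi graphs.

\section{Main Results}\label{sec:main}

\subsection{The Erd\H{o}s--R\'enyi graph}

\begin{theorem}[Kesten--McKay law for $G(n,p)$]\label{thm:ER}
Let $\mathcal L$ be the normalized Laplacian of $G(n,p)$, let $d=np$, and put
$\mu_n=\hat\mu((\mathbf I-\mathcal L)/\sigma_d)$.
\begin{enumerate}
\item[(i)] If $5\le d\le n^{1/5}$, then
\[
\E\,\dS(\mu_n,\kappa_d)\le\frac C{d^3},\qquad
\E\,\dBL(\mu_n,\kappa_d)\le\frac{C\log d}{d^3},\qquad
\E\,\dK(\mu_n,\kappa_d)\le\frac C{d^{3/2}} .
\]
\item[(ii)] If $1\ll d\ll n^{1/5}$, then for every bounded $f\in C^2(\R)$,
\[
d^3\int f\dd(\mu_n-\kappa_d)\longrightarrow\int f\dd\nu\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
By (ii), the first bound in (i) is sharp and the second is sharp up to the logarithm. We do
not claim that the third is sharp. The average degree of $G(n,p)$ has relative fluctuations
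of order $(nd)^{-1/2}$, which equals $d^{-3}$ at $d=n^{1/5}$. We therefore do not expect a
deterministic approximation with error $d^{-3}$ for larger $d$.
\end{remark}

The theorem also gives the exact rate of convergence in the semicircle law of \cite{CCZ}.

\begin{corollary}\label{cor:rate}
If $1\ll np\le n^{1/5}$, then
\[
np\cdot\dK\Bigl(\hat\mu\Bigl(\sqrt{\tfrac{np}{1-p}}\,(\mathbf I-\mathcal L)\Bigr),
\mu_{\mathrm{sc}}\Bigr)\longrightarrow\frac1{4\pi}\qquad\text{in probability.}
\]
\end{corollary}

\subsection{The Chung--Lu model}

Let $w_1,\dots,w_n\ge1$ be weights with average $\bar w\ge5$ and $\max_iw_i^2\le n\bar w$.
The Chung--Lu graph contains each edge $ij$, $i\ne j$, independently with probability
$p_{ij}=w_iw_j/(n\bar w)$. Set
\[
\tilde w=\frac{\sum_iw_i^2}{\sum_iw_i},\qquad
\beta=\frac1n\sum_i\frac1{w_i}-\frac1{\bar w}+\frac1{\bar w^2},\qquad
\Dw=\bar w\beta^2 .
\]
Note that $\tilde w\ge\bar w$ and $\bar w^{-3}\le\Dw\le\bar w/w_{\min}^2$.

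\begin{theorem}[Kesten--McKay law for the Chung--Lu model]\label{thm:CL}
For weights as above, put $\mu_n=\hat\mu((\mathbf I-\mathcal L)/\sigma_{\bar w})$.
\begin{enumerate}
\item[(i)] We have
\[
\E\,\err(\mu_n,\kappa_{\bar w})\le
C\Bigl(\Dw+\frac1n\sum_ie^{-w_i}+\frac{\tilde w^2+\log n}n\Bigr).
\]
\item[(ii)] If $w_{\min}\gg\sqrt{\bar w}$ and $n\Dw\gg\tilde w^2+\log n$, then for every
bounded $f\in C^2(\R)$,
\[
\frac1{\Dw}\int f\dd(\mu_n-\kappa_{\bar w})\longrightarrow\int f\dd\nu
\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with \cite{CLV,CCZ}]
The first hypothesis in (ii) is the one used in \cite{CLV,CCZ}, and the second is a sparsity
condition. Under them, the weights determine the size of the leading deviation from
$\kappa_{\bar w}$ but not its shape. If half of the weights are $w$ and half are $2w$, the
size is of order $1/\bar w$. If all are equal, it is $\bar w^{-3}$.
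\end{remark}

\subsection{The configuration model}

Let $d_1,\dots,d_n$ be positive integers with even sum $N=2m$. Give vertex $v$ exactly $d_v$
half-edges, and match the $N$ half-edges uniformly at random. Multiple edges count with
multiplicity in $\mathbf A$, and a loop adds $2$ to the diagonal. Set
\[
\bar d=\frac Nn,\qquad s=\frac1n\sum_v\frac1{d_v},\qquad
\tau=s-\frac1{\bar d}\ge0,\qquad\Delta=\bar d\,\tau^2 .
\]

\begin{theorem}[Arbitrary degree sequences]\label{thm:CM}
Suppose that $\bar d\ge4$ or $s\le1/3$, and put
$\mu_n=\hat\mu((\mathbf I-\mathcal L)/\sigma_{\bar d})$.
\begin{enumerate}
\item[(i)] For every $t\ge0$, with probability at least $1-e^{-t}$,
\[
\err(\mu_n,\kappa_{\bar d})\le C\Bigl(\Delta+\frac{\log N+t}n\Bigr).
\]
\item[(ii)] Let $n\to\infty$ with $n\Delta\gg\log N$. Suppose there is $L=L_n$ with
$\sqrt{\bar d}\ll L\le\bar d$ such that
\begin{equation}\label{eq:low}
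\#\{v:d_v<L\}=O(n\tau\bar d^{-K})\qquad\text{for every fixed }K
\end{equation}
(this holds if $\min_vd_v\gg\sqrt{\bar d}$). Then for every bounded $f\in C^2(\R)$,
\[
\frac1\Delta\int f\dd(\mu_n-\kappa_{\bar d})\longrightarrow\int f\dd\nu
\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) places no condition on the largest degree and allows vertices of degree one. By
conditioning, it also holds for the uniform simple graph with these degrees, if one exists,
after adding $-\log\Pp(\text{the multigraph is simple})$ to $\log N$.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

Let $\Gamma_k$ be the polynomial with $\Gamma_k(2\cos\theta)=2\cos k\theta$. Then
$\int\Gamma_k\dd\nu=\mathbf 1\{k=4\}$ for $k\ge0$, and for small $\zeta$,
\begin{equation}\label{eq:gen}
\log(1-\zeta x+\zeta^2)=-\sum_{k\ge1}\Gamma_k(x)\frac{\zeta^k}k .
\end{equation}
In the variable $\theta\in[0,\pi]$ given by $x=2\cos\theta$, the density of $\kappa_d$ is
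\begin{equation}\label{eq:dens}
\frac1\pi\Bigl(1-(d-2)\sum_{k\ge1}\frac{\cos2k\theta}{(d-1)^k}\Bigr)\le\frac2\pi,
\end{equation}
as one checks by summing the geometric series. Hence, for $|\zeta|<1$,
\begin{equation}\label{eq:KMlog}
\int\log(1-\zeta x+\zeta^2)\,\kappa_d(\mathrm dx)
=-\Bigl(\frac d2-1\Bigr)\log\Bigl(1-\frac{\zeta^2}{d-1}\Bigr).
\end{equation}
Taking real parts and letting $\zeta\to e^{i\theta}$ gives
\begin{equation}\label{eq:KMpot}
\int\log|2\cos\theta-x|\,\kappa_d(\mathrm dx)
=-\frac{d-2}4\log\frac{1-4\sigma_d^2\cos^2\theta}{(1-1/d)^2}.
\end{equation}

The next lemma is a variant of the Erd\H{o}s--Tur\'an theorem \cite{ET}. Its proof follows
the classical route, by Schur's projection and Fourier analysis; see \cite{Sound}. We write
$\langle\cdot\rangle$ for the average over $\theta\in[0,\pi]$, and $\pr$ for the
nearest-point map from $\R$ to $[-2,2]$.

\begin{lemma}[From potentials to distances]\label{lem:ET}
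Let $d>2$ and let $\mu$ be a finitely supported probability measure on $\R$. Put
\[
U(\theta)=\int\log|2\cos\theta-x|\,(\mu-\kappa_d)(\mathrm dx),\qquad
\varepsilon=\langle\max(U,0)\rangle .
\]
Then $\err(\mu,\kappa_d)\le C\varepsilon$. Moreover, for $k\ge1$ and $f\in C^2[-2,2]$,
\begin{equation}\label{eq:proj}
\Bigl|\int\Gamma_k\circ\pr\dd(\mu-\kappa_d)\Bigr|\le4k\varepsilon,\qquad
\Bigl|\int f\circ\pr\dd(\mu-\kappa_d)\Bigr|\le C\varepsilon\|f\|_{C^2[-2,2]}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu^*$ be the image of $\mu$ under $\pr$, and define $U^*$ from $\mu^*$ in the same way.
Projection decreases the distance to each point of $[-2,2]$, so $U^*\le U$. We use the
standard integrals
\[
\langle\log|2\cos\theta-x|\rangle=\arccosh\max(1,|x|/2),\qquad
\langle\cos k\theta\,\log|2\cos\theta-2\cos\theta'|\rangle=-\frac{\cos k\theta'}k .
\]
The first gives $\langle U^*\rangle=0$, and so $\langle|U^*|\rangle\le2\varepsilon$. It also
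gives
\begin{equation}\label{eq:outside}
\int\min(2,|x-\pr(x)|)\,\mu(\mathrm dx)\le C\langle U\rangle\le C\varepsilon .
\end{equation}
The second gives $\int\Gamma_k\dd(\mu^*-\kappa_d)=-2k\langle U^*\cos k\theta\rangle$, which
proves the first bound in \eqref{eq:proj}.

Now regard $\mu^*$ and $\kappa_d$ as measures in the variable $\theta$. For an even
$2\pi$-periodic $C^2$ function $\varphi$, let
\[
\mathcal D\varphi(\theta)=\frac1{4\pi}\int_0^\pi
\frac{2\varphi(\theta)-\varphi(\theta+t)-\varphi(\theta-t)}{\sin^2(t/2)}\dd t .
\]
By Fej\'er's integral, $\mathcal D$ maps $\cos k\theta$ to $k\cos k\theta$. Therefore
$\int\varphi\dd(\mu^*-\kappa_d)=-\langle U^*\mathcal D\varphi\rangle$, first for cosine
polynomials and then for all such $\varphi$ by approximation in $C^2$. It follows that
\begin{equation}\label{eq:master}
\Bigl|\int\varphi\dd(\mu^*-\kappa_d)\Bigr|\le C\varepsilon\int_0^\pi
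\min\bigl(\|\varphi\|_\infty,\,t\|\varphi'\|_\infty,\,t^2\|\varphi''\|_\infty\bigr)
\frac{\mathrm dt}{t^2}.
\end{equation}
The choice $\varphi=f(2\cos\theta)$ proves the second bound in \eqref{eq:proj}. Together with
\eqref{eq:outside}, this gives $\dS(\mu,\kappa_d)\le C\varepsilon$.

For the other two distances we may assume $\varepsilon\le1$. If $f$ is $1$-Lipschitz, mollify
$f(2\cos\theta)$ at scale $\varepsilon$. The uniform error is $O(\varepsilon)$, and the
result satisfies $\|\varphi'\|_\infty\le C$ and $\|\varphi''\|_\infty\le C/\varepsilon$. So
\eqref{eq:master} and \eqref{eq:outside} give
$\dBL(\mu,\kappa_d)\le C\varepsilon\log(2+1/\varepsilon)$.

Finally, bound the indicator of an arc $\{|\theta|\le\theta_0\}$ from above and below by even
functions with $\|\varphi\|_\infty\le1$ and $\|\varphi''\|_\infty\le C/\varepsilon$ that
differ from it only within $\sqrt\varepsilon$ of $\pm\theta_0$. By \eqref{eq:dens} and
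\eqref{eq:master}, $\dK(\mu^*,\kappa_d)\le C\sqrt\varepsilon$. Since $\kappa_d$ is carried by
$(-2,2)$, we have $\dK(\mu,\kappa_d)\le\dK(\mu^*,\kappa_d)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:CM}}\label{sec:CM}

Throughout this section $q=1/\bar d$, $\sigma=\sigma_{\bar d}=\sqrt{q(1-q)}$ and
$\kappa=\kappa_{\bar d}$. The proof rests on two lemmas. The first bounds the potential in
Lemma~\ref{lem:ET} and yields part (i). The second identifies the correction on polynomials.
The bound on the potential then extends it to $C^2$ functions, which yields part (ii).

\begin{lemma}[Second moment of the determinant]\label{lem:det}
If $s\le1/3$ and $n>12$, then for all $x\in(-1,1)$,
\[
\E\det(x\mathbf I-\M)^2\le CN^{24}e^{3n\Delta}\,q^n(1-q)^{N-n}(1-x^2)^{n-m}.
\]
\end{lemma}

The matrix $\M/\sigma$ always has the eigenvalue $1/\sigma$. Let $\mu_n^\circ$ be obtained
from $\mu_n$ by moving one copy of this eigenvalue to $0$.

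\begin{lemma}[Chebyshev moments]\label{lem:mom}
Under the hypotheses of Theorem~\ref{thm:CM}(ii), for each fixed $k\ge1$,
\[
\frac1\Delta\int\Gamma_k\dd(\mu_n^\circ-\kappa)\longrightarrow\mathbf 1\{k=4\}
\qquad\text{in probability.}
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:det}}

Since $q\le s\le1/3$, we have $N-2n\ge n$. Put $c=\sqrt{1-x^2}$.

\medskip\noindent\emph{Step 1: a product over edges.}
We work in the complex exterior algebra with generators $\bar\psi_v^i,\psi_v^i$, where $v$
is a vertex and $i\in\{1,2\}$. Superscripts on $\psi,\omega,b,f$ below are indices. Let
$\omega_v^i=\bar\psi_v^i\psi_v^i$, $\Omega_v=\omega_v^1\omega_v^2$ and
$\Omega=\prod_v\Omega_v$, and write $[\Omega]$ for the coefficient of $\Omega$. Even elements
are central, and odd elements anticommute.

For any matrix $\mathbf H$, the coefficient of $\prod_v\omega_v^i$ in
$\exp(\sum_{u,v}H_{uv}\bar\psi_u^i\psi_v^i)$ is $\det\mathbf H$. Take
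$\mathbf H=(x\mathbf D-\mathbf A)/c$. The exponential factors over the edges, and an edge
$uv$ contributes
\[
\exp\Bigl(\frac{x\omega_u^i+x\omega_v^i-\bar\psi_u^i\psi_v^i-\bar\psi_v^i\psi_u^i}c\Bigr)
=\frac{b^i(u,v)+f^i(u,v)}c,
\]
where
\[
b^i(u,v)=c+x\omega_u^i+x\omega_v^i-c\,\omega_u^i\omega_v^i,\qquad
f^i(u,v)=-\bar\psi_u^i\psi_v^i-\bar\psi_v^i\psi_u^i .
\]
Indeed, the quadratic term of the exponential is $c^{-2}(x^2-1)\omega_u^i\omega_v^i$, and
higher terms vanish. The formula is also valid for a loop. Multiplying the copies $i=1,2$,
\begin{equation}\label{eq:edges}
\det(x\mathbf I-\M)^2=\frac{(1-x^2)^{n-m}}{\prod_vd_v^2}\,
[\Omega]\prod_{\text{edges }uv}\bigl(k_0(u,v)+k_1(u,v)\bigr),
\end{equation}
with $k_0=b^1b^2+f^1f^2$ and $k_1=b^1f^2+f^1b^2$.

\medskip\noindent\emph{Step 2: $k_0$ is a covariance.}
List the eight even monomials at a vertex as
\[
(\Phi_0,\dots,\Phi_7)=(1,\ \omega^1,\ \omega^2,\ \bar\psi^1\bar\psi^2,\ \psi^1\psi^2,\
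\bar\psi^1\psi^2,\ \psi^1\bar\psi^2,\ \omega^1\omega^2).
\]
In the basis $(1,\omega^i)$, the form $b^i$ has the symmetric orthogonal matrix
$O=\bigl(\begin{smallmatrix}c&x\\x&-c\end{smallmatrix}\bigr)$. So $b^1b^2$ has the matrix
$O\otimes O$ on $\Phi_0,\Phi_1,\Phi_2,\Phi_7$. Direct multiplication gives
\[
f^1f^2=-\Phi_3(u)\Phi_4(v)-\Phi_4(u)\Phi_3(v)+\Phi_5(u)\Phi_6(v)+\Phi_6(u)\Phi_5(v).
\]
Thus $k_0(u,v)=\Phi(u)^{\top}W\Phi(v)$, where $W$ is a real symmetric orthogonal matrix. Its
eigenvalues are $\pm1$, so $W=QQ^{\top}$ for a unitary matrix $Q$. Let $z$ be a standard
Gaussian vector in $\R^8$, and put $g=Qz$ and $G_v=\sum_{l=0}^7g_l\Phi_l(v)$. Then
\begin{equation}\label{eq:cov}
\E_z\,G_uG_v=k_0(u,v),\qquad|g|=|z| .
\end{equation}

\medskip\noindent\emph{Step 3: at most four edges carry $k_1$.}
We can write
\[
k_1(u,v)=\sum_{j=1}^4\bigl(\chi_j(u)\chi_j'(v)+\chi_j(v)\chi_j'(u)\bigr)
\]
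with the odd elements
\[
\chi_1=-\bar\psi^2,\quad\chi_1'=(c+x\omega^1)\psi^2,\qquad
\chi_2=-\omega^1\bar\psi^2,\quad\chi_2'=(x-c\,\omega^1)\psi^2,
\]
and with $\chi_3,\chi_3',\chi_4,\chi_4'$ obtained by exchanging the two superscripts. Expand
the product in \eqref{eq:edges} and sum over all $(N-1)!!$ matchings. In each term, an edge
either carries $k_0$, or has one half-edge marked $\chi_j$ and the other marked $\chi_j'$ for
some $j$.

Fix all the marks. Suppose two half-edges are marked $\chi_j'$ with the same $j$. Exchanging
their partners transposes two odd factors and so reverses the sign of the term. Hence all
terms with these marks cancel. In the remaining terms, each $j$ in some set
$J\subseteq\{1,2,3,4\}$ is used exactly once. There are at most $16N^8$ such markings.

For each marking, Wick's formula and \eqref{eq:cov} evaluate the sum over matchings of the
unmarked half-edges. Let $r_v$ be the number of marks at $v$ and let $\Theta_v$ be their
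product. After division by $\prod_vd_v^2$, the marking contributes $\pm\E_z\Psi(g)$, where
\[
\Psi(g)=\prod_v\frac1{d_v^2}\,[\Omega_v]\bigl(\Theta_vG_v^{\,d_v-r_v}\bigr).
\]
This is a homogeneous polynomial of degree $N-2|J|$, and
\[
\E|z|^{N-2|J|}\le\E|z|^N=8\cdot10\cdots(N+6)\le CN^4(N-1)!!\,.
\]
Consequently
\begin{equation}\label{eq:sup}
\E\det(x\mathbf I-\M)^2\le CN^{12}(1-x^2)^{n-m}
\max_{\text{markings}}\ \sup_{g\in\mathbb C^8,\ |g|=1}|\Psi(g)| .
\end{equation}

\medskip\noindent\emph{Step 4: the vertex factors.}
Let $|g|=1$, $a=|g_0|$ and $a'=|g_7|$. By continuity we may assume $a>0$. The square of the
degree-two part of $G_v$ is $2\Lambda\Omega_v$, where $\Lambda=g_1g_2-g_3g_4+g_5g_6$. Note
that $|\Lambda|\le(1-a^2-a'^2)/2$. The factor of an unmarked vertex is
\[
\frac1{d_v^2}[\Omega_v]G_v^{\,d_v}
=g_0^{d_v-2}\Bigl(\frac{g_0g_7}{d_v}+\Bigl(1-\frac1{d_v}\Bigr)\Lambda\Bigr).
\]
Its modulus is at most $a^{d_v-2}X_v$, where
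\[
X_v=\frac{aa'}{d_v}+\Bigl(1-\frac1{d_v}\Bigr)\frac{1-a^2-a'^2}2\in[0,1].
\]
The average of $X_v$ over all vertices depends on the degrees only through $s$:
\[
\bar X=s\,aa'+(1-s)\frac{1-a^2-a'^2}2 .
\]

The factor of a marked vertex vanishes unless $r_v\in\{2,4\}$, so we may assume that there
are $\ell\le4$ marked vertices. At such a vertex every term of $\Theta_v$ has degree at least
two, so only the terms of degree at most two in $G_v^{\,d_v-r_v}$ matter. The factor is
therefore at most $Ca^{\max(d_v-r_v-1,0)}\le Ca^{d_v-5}$ in modulus. By the
arithmetic--geometric mean inequality and $N-2n\ge n$,
\begin{equation}\label{eq:amgm}
|\Psi(g)|\le Ca^{N-2n-12}\Bigl(\frac{n\bar X}{n-\ell}\Bigr)^{n-\ell}
\le C\bigl(a^{N-2n}\bar X^n\bigr)^{1-12/n}.
\end{equation}

\medskip\noindent\emph{Step 5: optimization.}
Maximizing over $a'\in\R$ gives $\bar X\le\frac{1-s}2(1-y)$, where
$y=\frac{1-2s}{(1-s)^2}a^2\in[0,1]$. On $[0,1]$, the function $y^{m-n}(1-y)^n$ is largest at
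$1-y=n/m=2q$. Hence
\[
a^{N-2n}\bar X^n\le S:=\Bigl(\frac{(1-s)^2(1-2q)}{1-2s}\Bigr)^{m-n}\bigl(q(1-s)\bigr)^n .
\]
At $s=q$ this expression equals $S_0=q^n(1-q)^{N-n}$. Differentiating in $s$, we find
\[
\frac1n\log\frac S{S_0}=\int_q^s\frac{\bar d\,t-1}{(1-t)(1-2t)}\dd t
\in\Bigl[0,\ \frac94\Delta\Bigr],
\]
because the denominator is at least $2/9$. In particular $S\ge S_0\ge(q/e)^n$, so that
\[
S^{1-12/n}\le C\bar d^{\,12}S\le CN^{12}e^{3n\Delta}S_0 .
\]
Together with \eqref{eq:sup} and \eqref{eq:amgm}, this proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:CM}(i)}

Since $\err\le3$, the claim is trivial if $n\le12$. It is also trivial if $s>1/3$ and
$\bar d\ge4$, because then $\Delta\ge1/36$. So we may use Lemma~\ref{lem:det}.

Let $U$ and $\varepsilon$ be as in Lemma~\ref{lem:ET}, for $\mu_n$ and $\kappa$. With
$x=2\sigma\cos\theta\in(-1,1)$, formula \eqref{eq:KMpot} gives
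\[
e^{2nU(\theta)}=\frac{\det(x\mathbf I-\M)^2}{q^n(1-q)^{N-n}(1-x^2)^{n-m}} .
\]
By Jensen's inequality and Lemma~\ref{lem:det},
$\E e^{2n\varepsilon}\le1+\langle\E e^{2nU}\rangle\le CN^{24}e^{3n\Delta}$. Markov's
inequality yields
\begin{equation}\label{eq:eps}
\Pp\Bigl(\varepsilon>C\Bigl(\Delta+\frac{\log N+t}n\Bigr)\Bigr)\le e^{-t},
\end{equation}
and Lemma~\ref{lem:ET} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:mom}}

Implied constants in this subsection may depend on $k$ and on the constants in
\eqref{eq:low}. Put $\delta=1/L\ge q$ and $\eta=\delta\sqrt{\bar d}$. The hypotheses give
$\eta\to0$, $\bar d\to\infty$ and $n\Delta\to\infty$.

\medskip\noindent\emph{Step 1: a trace identity.}
Let $v(h)$ be the vertex of the half-edge $h$. Let $\Pi$ be the $N\times N$ permutation
matrix of the matching, and let $P_{hv}=\mathbf 1\{v(h)=v\}/\sqrt{d_v}$. Then
$P^{\top}P=\mathbf I$ and $\M=P^{\top}\Pi P$. Put $\Xi=(PP^{\top}-q\mathbf I)/\sigma$.

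The following computation is of Ihara--Bass type; compare \cite{Bartholdi}. For small $\zeta$
let $u=\zeta q/\sigma$, so that $u^2=\zeta^2/(\bar d-1)$. We have
$\det(\mathbf I+u\Pi)=(1-u^2)^m$ and $(\mathbf I+u\Pi)^{-1}\Pi=(\Pi-u\mathbf I)/(1-u^2)$.
Sylvester's identity gives
\begin{align*}
\det(\mathbf I-\zeta\Pi\Xi)
&=(1-u^2)^{m-n}\det\bigl((1-u^2)\mathbf I-\tfrac\zeta\sigma(\M-u\mathbf I)\bigr)\\
&=(1-u^2)^{m-n}\det\bigl((1+\zeta^2)\mathbf I-\zeta\M/\sigma\bigr).
\end{align*}
Taking logarithms and using \eqref{eq:gen} and \eqref{eq:KMlog}, we get
$n\int\Gamma_k\dd(\mu_n-\kappa)=\tr(\Pi\Xi)^k$.

To remove the trivial eigenvalue, let
\[
B=PP^{\top}-q\mathbf I-\frac{1-q}N\mathbf 1\mathbf 1^{\top},\qquad
Z_k=\sigma^{-k}\tr(\Pi B)^k .
\]
Then $B\mathbf 1=0$. The matrices $\Pi\Xi$ and $\Pi B/\sigma$ agree on the invariant subspace
$\mathbf 1^\perp$, and $\Pi\Xi\mathbf 1=(\bar d-1)^{1/2}\mathbf 1$. Since
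$\Gamma_k(1/\sigma)=(\bar d-1)^{k/2}+(\bar d-1)^{-k/2}$,
\begin{equation}\label{eq:Zk}
n\int\Gamma_k\dd(\mu_n^\circ-\kappa)=Z_k+O(1).
\end{equation}

\medskip\noindent\emph{Step 2: graph sums.}
For a fixed multigraph $F$, with loops allowed, define
\[
\mathsf t(F)=\sum_h\ \prod_{xy\in E(F)}B_{h(x)h(y)},
\]
where $h$ runs over all maps from the vertices of $F$ to the half-edges. This is
multiplicative over components, and it vanishes if $F$ has a vertex of degree one. We claim
that if $F$ is connected, with $V$ vertices and $E\ge V$ edges, then
\begin{equation}\label{eq:generic}
\mathsf t(F)=O(n\delta^{E-V}).
\end{equation}
Let $\alpha_h=\max(1/d_{v(h)},q)$. By \eqref{eq:low}, for fixed $r\ge1$,
\begin{equation}\label{eq:alpha}
\sum_h\alpha_h^r\le\delta^{r-1}\sum_v(1+qd_v)+\#\{v:d_v<L\}=O(n\delta^{r-1}).
\end{equation}
We have $|B_{hh'}|\le3\alpha_h$ and $\sum_{h'}|B_{hh'}|\le3$. Choose a spanning tree of $F$,
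and let $x_1,\dots,x_r$ be one endpoint of each of the $r=E-V+1$ other edges. The product
over these edges is at most $3^r\sum_i\alpha_{h(x_i)}^r$ in modulus. In the $i$th term, root
the tree at $x_i$ and sum over the other vertices, starting from the leaves. Then
\eqref{eq:alpha} gives \eqref{eq:generic}. The case $r=2$ of \eqref{eq:alpha} also shows that
$\tau\le s=O(\delta)$.

A single vertex with $b$ loops admits a better bound. Its graph sum is
\[
\mathsf t_b=\sum_vd_v\Bigl(\frac1{d_v}-q-\frac{1-q}N\Bigr)^b .
\]
We have $\sum_vd_v(1/d_v-q)=0$ and $\sum_vd_v(1/d_v-q)^2=n\tau$, and $|1/d_v-q|\le\delta$
when $d_v\ge L$. With \eqref{eq:low}, this gives
\begin{equation}\label{eq:leaf}
\mathsf t_1=O(1),\qquad\mathsf t_2=n\tau+O(1/N),\qquad
\mathsf t_b=O(n\tau\delta^{b-2}+\delta^{b-1})\quad(b\ge2).
\end{equation}
Compared with \eqref{eq:generic}, we gain a factor $1/n$ if $b=1$, and a factor
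$\tau/\delta+1/n$ if $b\ge2$.

\medskip\noindent\emph{Step 3: the mean.}
Write
\[
\tr(\Pi B)^k=\sum_h\prod_{i=1}^k\Pi_{h(i)h(i')}B_{h(i')h(i+1)},
\]
where $h$ maps the $2k$ positions $1,1',\dots,k,k'$ to half-edges and $k+1$ means $1$. Call
$\{i,i'\}$ a \emph{link} and $\{i',i+1\}$ a \emph{bond}. Let $\mathcal P$ be the partition of
the positions into level sets of $h$. The product of the entries of $\Pi$ vanishes unless the
links pair off the blocks of $\mathcal P$, in the sense that all links meeting a block join
it to one and the same other block. If they form $j$ pairs of blocks, this product has
expectation
\[
\varpi_j=\frac1{(N-1)(N-3)\cdots(N-2j+1)} .
\]
For a partition $\mathcal Q$, let $F_{\mathcal Q}$ be the multigraph whose vertices are the
blocks of $\mathcal Q$ and whose edges are the bonds. M\"obius inversion on the lattice of
partitions gives
\begin{equation}\label{eq:mob}
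\E Z_k=\sum_{\mathcal P}\ \sum_{\mathcal Q\ge\mathcal P}
\operatorname{Mob}(\mathcal P,\mathcal Q)\,\varpi_j\,\sigma^{-k}\,\mathsf t(F_{\mathcal Q}),
\end{equation}
where $\mathcal P$ runs over the partitions that are paired off by the links, and
$\mathcal Q$ over their coarsenings. The number of terms and the M\"obius coefficients are
bounded.

Consider a nonzero term, and let $F_{\mathcal Q}$ have $V$ vertices and $\ell$ components.
Clearly $V\le2j$. All degrees in $F_{\mathcal Q}$ are at least two, so each component has at
least as many edges as vertices, and $V\le k$. By \eqref{eq:generic}, the term is
\begin{equation}\label{eq:term}
O\bigl((n\bar d)^{-j}\,\bar d^{\,k/2}\,n^\ell\delta^{k-V}\bigr)
=O\bigl(n^{\ell-j}\,\bar d^{\,V/2-j}\,\eta^{k-V}\bigr).
\end{equation}
Form a multigraph $\mathcal T$ whose nodes are the $\ell$ components and whose edges are the
$j$ pairs of blocks. It is connected, because the links and bonds form a single cycle. Thus
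$\ell\le j+1$. If $\ell\le j$, then \eqref{eq:term} is $O(1)$.

Suppose $\ell=j+1$. Then $\mathcal T$ is a tree with at least two leaves. A leaf contains
exactly one block of $\mathcal P$, so it is a single vertex of $F_{\mathcal Q}$ with some
number $b\ge1$ of loops. If some leaf has $b=1$, the term is $O(1)$ by \eqref{eq:leaf}.
Otherwise each leaf contributes $b-1\ge1$ to $k-V$, so $k-V\ge2$. Apply \eqref{eq:leaf} to
two leaves and use $(\tau/\delta)^2\eta^2=\Delta$. The term is then
\begin{equation}\label{eq:tree}
O(1)+O\bigl(n\Delta\,\bar d^{\,V/2-j}\,\eta^{k-V-2}\bigr).
\end{equation}
This is $o(n\Delta)$ unless $V=2j$ and $k=2j+2$.

In this last case $\mathcal Q=\mathcal P$. The number of links joining a pair of blocks
equals the degree of either block in $F_{\mathcal P}$. It is therefore at least $2$, and at
least $4$ if one of the blocks is a leaf. If $j\ge2$, two leaves lie on different edges of
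$\mathcal T$, which forces $k\ge2j+4$. So $j=1$ and $k=4$. There is exactly one such
partition: it has two blocks, every link joins them, and every bond lies inside one of them.
Its term is
\[
\frac{\sigma^{-4}\,\mathsf t_2^2}{N-1}=(1+o(1))\,n\Delta .
\]
Hence $\E Z_k=(\mathbf 1\{k=4\}+o(1))\,n\Delta$, and every term of \eqref{eq:mob} is
$O(n\Delta)$.

\medskip\noindent\emph{Step 4: the variance.}
Expand $\E Z_k^2$ in the same way, with $2k$ links and $2k$ bonds forming two cycles. If no
block of $\mathcal Q$ meets both cycles, then the partitions, the M\"obius coefficient and
the graph sum all factor over the two cycles. Since
$\varpi_{j+j'}=(1+O(1/N))\varpi_j\varpi_{j'}$, these terms add up to
$(\E Z_k)^2+O((n\Delta)^2/N)$. In all other terms $\mathcal T$ is connected. The arguments
leading to \eqref{eq:term} and \eqref{eq:tree} then apply with $2k$ in place of $k$, so these
terms are $O(n\Delta)$. Thus $\Var Z_k=o((n\Delta)^2)$, and the lemma follows from
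\eqref{eq:Zk} and Chebyshev's inequality.\qed

\subsection{Proof of Theorem~\ref{thm:CM}(ii)}

Write $\xi_n(f)=\Delta^{-1}\int f\dd(\mu_n^\circ-\kappa)$. Since $n\Delta\to\infty$, it is
enough to show that $\xi_n(f)\to\int f\dd\nu$. All limits below are in probability. By
Lemma~\ref{lem:mom}, this convergence holds for polynomials.

We saw that $s=O(\delta)\to0$, so \eqref{eq:eps} applies. With $t=\log N$ it gives
$\varepsilon\le C\Delta$ with probability tending to one. On this event, \eqref{eq:proj}
yields
\begin{equation}\label{eq:xi}
|\xi_n(\Gamma_k\circ\pr)|\le Ck,\qquad|\xi_n(f\circ\pr)|\le C\|f\|_{C^2[-2,2]} .
\end{equation}

We first show that the eigenvalues outside $[-2,2]$ may be projected. For even $k\ge2$ let
\[
I_k=\xi_n(\Gamma_k-\Gamma_k\circ\pr)
=\frac1\Delta\int_{|x|>2}(\Gamma_k-2)\dd\mu_n^\circ\ge0 .
\]
By Lemma~\ref{lem:mom} and \eqref{eq:xi}, $I_k\le Ck$ with probability tending to one. For
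$|x|=2\cosh t$ we have $\Gamma_k(x)-2=2(\cosh kt-1)$, and $(\cosh kt-1)/k^2$ increases with
$k$. Hence $I_l\le(l/k)^2I_k\le Cl^2/k$ for even $l\le k$. As $k$ is arbitrary, $I_l\to0$ for
each even $l$. If $f$ is a polynomial or a bounded $C^2$ function, then on $\{|x|>2\}$ the
difference $|f-f\circ\pr|$ is bounded by a multiple of some $\Gamma_l-2$ with $l$ even.
Therefore
\begin{equation}\label{eq:noout}
\xi_n(f)-\xi_n(f\circ\pr)\longrightarrow0 .
\end{equation}

It follows that $\xi_n(f\circ\pr)\to\int f\dd\nu$ for polynomials. These are dense in
$C^2[-2,2]$, so by \eqref{eq:xi} the same holds for every $C^2$ function. A second use of
\eqref{eq:noout} finishes the proof.\qed

\section{Proof of Theorems~\ref{thm:ER} and \ref{thm:CL}}\label{sec:CL}

We couple the Chung--Lu graph to a multigraph which, given its degrees, is a configuration
model. It then remains to estimate the parameter $\Delta$ of these random degrees.

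\subsection{Proof of Theorem~\ref{thm:CL}}

\emph{Step 1: the coupling.}
We use a Poisson multigraph, as in Norros and Reittu \cite{NR}. Independently, it has
$\operatorname{Poi}(p_{ij})$ edges between $i<j$ and $\operatorname{Poi}(p_{ii}/2)$ loops at
$i$, where $p_{ii}=w_i^2/(n\bar w)\le1$. Let $d_v$ be its degrees, $N$ their sum, and $n_0$
the number of isolated vertices. An outcome with multiplicities $a_{ij}$ and loop counts
$l_i$ has probability equal to a function of its degrees divided by
$\prod_{i<j}a_{ij}!\prod_i2^{l_i}l_i!$. So, given the degrees, the multigraph on the
$n'=n-n_0$ non-isolated vertices is a configuration model. Let $\bar d=N/n'$, $\tau$ and
$\Delta$ be its parameters, and let $\mu'$ be its spectral distribution, scaled as in
Theorem~\ref{thm:CM}.

A Bernoulli variable and a Poisson variable with the same mean $p$ can be coupled so that
their expected absolute difference is $2(e^{-p}-1+p)\le p^2$. Hence the multigraph can be
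obtained from the Chung--Lu graph by $T$ insertions and deletions of edges, where
\[
\E T\le\sum_{i<j}p_{ij}^2+\frac12\sum_ip_{ii}\le\tilde w^2 .
\]
Define
\[
R_0=\frac{n_0}n+\Bigl|\frac N{n\bar w}-1\Bigr|,\qquad R=R_0+\frac Tn,\qquad
\mathcal A=\{R_0\le1/10\}.
\]
The event $\mathcal A$ depends only on the degrees. We have $\Pp(d_v=0)\le2e^{-w_v}$, the
variable $N/2$ is Poisson with mean $n\bar w/2$, and $(n\bar w)^{-1}\le\Dw\tilde w^2/n$.
Therefore
\begin{equation}\label{eq:ER0}
\E R\le C\Bigl(\frac{\tilde w^2}n+\frac1n\sum_ie^{-w_i}
+\Bigl(\Dw\frac{\tilde w^2}n\Bigr)^{1/2}\Bigr).
\end{equation}

On $\mathcal A$ we have $|\bar d/\bar w-1|\le10R_0/9$. In particular $\bar d\ge4$ and
$\gamma:=\sigma_{\bar d}/\sigma_{\bar w}=1+O(R_0)$. Changing one edge affects at most two
rows and two columns of $\M$, so it is a perturbation of rank at most $4$. By interlacing,
$|F_{\mu_n}(x)-F_{\mu'}(x/\gamma)|\le(4T+n_0)/n$. For $d\ge4$ the density of $\kappa_d$ is
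bounded, and Lipschitz in $1/d$, uniformly in $x$. Thus, on $\mathcal A$,
\begin{equation}\label{eq:cdf}
\sup_x\bigl|(F_{\mu_n}-F_{\kappa_{\bar w}})(x)
-(F_{\mu'}-F_{\kappa_{\bar d}})(x/\gamma)\bigr|\le CR .
\end{equation}
For Lipschitz $f$ supported in $[-3,3]$, integration by parts gives
\begin{equation}\label{eq:transfer}
\int f\dd(\mu_n-\kappa_{\bar w})
=\int f(\gamma x)\,(\mu'-\kappa_{\bar d})(\mathrm dx)+O(R\|f\|_{\mathrm{Lip}}).
\end{equation}
The restriction on the support costs nothing. Fix a smooth $\phi:\R\to[0,1]$ supported in
$[-3,3]$ and equal to $1$ on $[-2,2]$. For bounded $f$,
\begin{equation}\label{eq:cut}
\Bigl|\int f(1-\phi)\dd(\mu_n-\kappa_{\bar w})\Bigr|
\le\|f\|_\infty\int(1-\phi)\dd\mu_n
=\|f\|_\infty\Bigl|\int\phi\dd(\mu_n-\kappa_{\bar w})\Bigr| .
\end{equation}
Outside $\mathcal A$ we have $\err\le3\le30R$. So \eqref{eq:cdf}--\eqref{eq:cut} imply
\begin{equation}\label{eq:errtransfer}
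\err(\mu_n,\kappa_{\bar w})\le C\,\err(\mu',\kappa_{\bar d})\mathbf 1_{\mathcal A}+CR .
\end{equation}

\medskip\noindent\emph{Step 2: the random degrees.}
Let $Y_v=Y_v'Y_v''$, where
\[
Y_v'=\frac{w_v}{d_v}\mathbf 1\{d_v\ge1\},\qquad Y_v''=\frac{(1-d_v/\bar w)^2}{w_v},
\]
and put $\bar Y=n^{-1}\sum_vY_v$. Expanding the square shows that
\begin{equation}\label{eq:tauY}
\tau=\frac n{n'}\bar Y-\frac{(1-\bar d/\bar w)^2}{\bar d}.
\end{equation}
The numbers $\beta_v=(1-w_v/\bar w)^2/w_v+\bar w^{-2}$ have average $\beta$.

The degree $d_v$ has mean $w_v$ and variance $w_v+p_{vv}$, and
$\|d_v-w_v\|_{L^8}\le C\sqrt{w_v}$. Hence $\|Y_v''\|_{L^4}\le C\beta_v$ and
$\E Y_v''=(1+O(1/w_v))\beta_v$. Next, $d_v$ is at least the number of edges at $v$, and
vanishes only when that number does. That number is Poisson with mean at least $w_v/2$. For
$Z\sim\operatorname{Poi}(\lambda)$,
\[
\E\bigl[Z^{-4};Z\ge1\bigr]\le\E\frac{120}{(Z+1)\cdots(Z+4)}\le\frac{120}{\lambda^4}.
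\]
Thus $\|Y_v'\|_{L^4}\le C$, and
\[
\|Y_v'-1\|_{L^2}\le\|Y_v'\|_{L^4}\frac{\|d_v-w_v\|_{L^4}}{w_v}+\Pp(d_v=0)^{1/2}
\le Cw_v^{-1/2}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:Y}
\|Y_v\|_{L^2}\le C\beta_v,\qquad\E Y_v=\bigl(1+O(w_v^{-1/2})\bigr)\beta_v .
\end{equation}

\medskip\noindent\emph{Step 3: part (i).}
By \eqref{eq:tauY} and \eqref{eq:Y},
$\E[\Delta\mathbf 1_{\mathcal A}]\le C\bar w\|\bar Y\|_{L^2}^2\le C\Dw$. Since $\bar w\le n$,
we have $N\le2n^2$ on $\mathcal A$. Theorem~\ref{thm:CM}(i), applied conditionally on the
degrees, gives
\[
\E\bigl[\err(\mu',\kappa_{\bar d})\mathbf 1_{\mathcal A}\bigr]
\le C\Bigl(\Dw+\frac{\log n}n\Bigr).
\]
Part (i) now follows from \eqref{eq:errtransfer} and \eqref{eq:ER0}.

\medskip\noindent\emph{Step 4: part (ii).}
The hypotheses imply $\bar w\to\infty$, $\Dw\to0$ and $e^{-w_{\min}}\ll\bar w^{-3}\le\Dw$. By
\eqref{eq:ER0}, $R/\Dw\to0$ in probability.

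Each Poisson edge count affects at most two of the $Y_v$. So each nonempty set of coordinates
occurs in the Hoeffding decompositions of at most two of them, and
$\Var\sum_vY_v\le2\sum_v\Var Y_v$. We have $\beta_v\le1/w_v+2w_v/\bar w^2$, and
$w_{\min}^2\ge\bar w$ for large $n$. Hence \eqref{eq:Y} gives
\[
\frac{\Var\bar Y}{\beta^2}\le\frac C{n^2\beta^2}\sum_v\beta_v^2
\le\frac{C\tilde w}{n\Dw}\longrightarrow0 .
\]
Also $\E\bar Y=(1+o(1))\beta$. The last term of \eqref{eq:tauY} is $O(R^2/\bar w)$ on
$\mathcal A$, which is $o(\beta)$ in probability. Therefore $\tau/\beta\to1$ and
$\Delta/\Dw\to1$ in probability.

Take $L=w_{\min}/4$. Chernoff's bound gives $\Pp(d_v<L)\le e^{-w_{\min}/16}$. So, with
probability tending to one, at most $ne^{-w_{\min}/32}$ vertices have degree below $L$, and
$\tau\ge\beta/2\ge\bar w^{-2}/2$. These two bounds imply \eqref{eq:low}. Thus there are sets
of degree sequences, of probability tending to one, along which all hypotheses of
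Theorem~\ref{thm:CM}(ii) hold. Consequently, for bounded $f\in C^2(\R)$,
\[
\frac1{\Dw}\int f\dd(\mu'-\kappa_{\bar d})\longrightarrow\int f\dd\nu
\qquad\text{in probability.}
\]

Let $f\in C^2$ be supported in $[-3,3]$. Then $\|f(\gamma\,\cdot)-f\|_{C^2}\to0$ in
probability, while $\dS(\mu',\kappa_{\bar d})/\Dw$ is tight by Step 3. So
\eqref{eq:transfer} proves (ii) for such $f$. The general case follows from \eqref{eq:cut},
because $\int\phi\dd\nu=0$.\qed

\subsection{Proof of Theorem~\ref{thm:ER} and Corollary~\ref{cor:rate}}

The graph $G(n,p)$ is the Chung--Lu graph with all weights equal to $d$. In this case
$\tilde w=d$ and $\Dw=d^{-3}$. If $5\le d\le n^{1/5}$, then
$e^{-d}+(d^2+\log n)/n\le Cd^{-3}$. So Theorem~\ref{thm:CL}(i) gives
$\E\,\err(\mu_n,\kappa_d)\le Cd^{-3}$, and Theorem~\ref{thm:ER}(i) follows from
\eqref{eq:err} by Jensen's inequality. If $1\ll d\ll n^{1/5}$, the hypotheses of
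Theorem~\ref{thm:CL}(ii) hold, which proves Theorem~\ref{thm:ER}(ii).

For the corollary, let $\rho$ be the semicircle density. The density of $\kappa_d$ is
$\rho(x)\bigl(1+(x^2-1)/d+O(d^{-2})\bigr)$. Integrating, we get, uniformly in $x$,
\[
F_{\kappa_d}(x)=F_{\mu_{\mathrm{sc}}}(x)-\frac{x(4-x^2)\rho(x)}{4d}+O(d^{-2}).
\]
The spectral distribution in the corollary has distribution function $F_{\mu_n}(x/\gamma)$,
where now
\[
\gamma=\sqrt{\frac{1-1/d}{1-p}}=1-\frac1{2d}+o(1/d).
\]
By Theorem~\ref{thm:ER}(i), $d\cdot\dK(\mu_n,\kappa_d)\to0$ in probability. Since $\rho$ is
continuous and compactly supported,
\[
d\bigl(F_{\mu_n}(x/\gamma)-F_{\mu_{\mathrm{sc}}}(x)\bigr)\longrightarrow
\frac{x\rho(x)}2-\frac{x(4-x^2)\rho(x)}4=\frac{x(x^2-2)\rho(x)}4
\]
uniformly in $x$, in probability. The limit vanishes outside $[-2,2]$ and equals
$\sin(4\theta)/(4\pi)$ at $x=2\cos\theta$. Its largest modulus is $1/(4\pi)$.\qed

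\end{document}
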